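# Support Recovery Thresholds for Lasso Tuning via $R^2$ with Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holter and Stallrich proposed tuning the Lasso by cross-validated squared correlation, or by cross-validating a rescaled fit. They left open when these strategies recover the support, and conjectured that rescaling improves the rate of convergence. We answer both questions for independent Gaussian predictors, polynomial dimension and growing sparsity $s$, under two conditions on the smallest coefficient. For $K$-fold cross validation with the one-standard-error rule, we find the probability of signed support recovery up to $o(1)$, outside two borderline cases.

Suppose the nonzero coefficients have comparable sizes, the signal-to-noise ratio does not vanish, and $p$ is polynomially smaller than $n^{K/2}$. Then squared prediction error fails beyond $s=n^{1/2+o(1)}$. Squared correlation has the same exponent when the relative spread of the magnitudes stays positive. When the magnitudes are equal, its exponent is $2/3$ at a fixed signal-to-noise ratio and rises to $3/4$ as that ratio grows. Squared correlation also recovers some weak signals for which squared error returns the empty model. Finally, rescaling improves the rate of the optimally tuned Lasso if and only if the relative spread tends to zero.

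## 1. Introduction

A penalized regression is often used to decide which predictors matter, and that decision depends on a tuning parameter. Consider the sparse linear model

$$y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p},\tag{1}$$

where $\beta$ has support $S$ of size $s$ and sign vector $z$. The Lasso estimate $\hat\beta_\lambda$ minimizes $(2n)^{-1}\|y-Xb\|^2+\lambda\|b\|_1$. A common choice of $\lambda$ applies the one-standard-error (1SE) rule to the average squared prediction error (APE) from $K$-fold cross validation (CV).

Holter and Stallrich [1] observed that APE penalizes shrinkage, although the support depends only on the direction of the estimate. They proposed two alternatives. AR2 replaces squared error by one minus the squared validation correlation. Mod APE keeps squared error but first multiplies each fit by a least-squares factor $\hat\alpha$, which they call the $\alpha$-modification. In one of their experiments, with five equal coefficients, APE recovered the support in 19.8% of replications and AR2 in 98.8%. They asked for a theory of the two strategies and conjectured that the $\alpha$-modification gives faster rates.

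This paper develops that theory for the Lasso with independent Gaussian predictors, under conditions (A1)–(A4) of Section 3. The main result, Theorem 1, is a formula for the probability of signed support recovery under each criterion. A central quantity in it is the heterogeneity of the signal,

$$\nu=1-\frac{\|\beta\|_1^2}{s\|\beta\|^2}\in[0,1),\tag{2}$$

which is zero exactly when all nonzero coefficients have the same magnitude.

To illustrate, let the coefficients have comparable sizes and let $p$ be polynomially smaller than $n^{K/2}$. Write $\nu=n^{-\gamma_\nu}$, and let the signal-to-noise ratio be $n^{\gamma_B}$ with $\gamma_B\ge0$. Then APE changes from success to failure at the sparsity exponent $\log s/\log n=1/2$. For AR2 and Mod APE the change occurs at

$$\min\Big\{\frac12+\gamma_\nu,\ \ \frac{2+\gamma_B}{3},\ \ \frac34\Big\}.\tag{3}$$

Thus ignoring scale can raise the recoverable sparsity by a power of $n$, even though all three criteria choose from the same solution path.

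Section 2 reviews earlier work and Section 3 defines the procedures. Section 4 gives the recovery formula and its consequences. Section 5 treats the rate conjecture, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Background

### 2.1 Rescaled Penalized Estimators

The Relaxed Lasso [2] separates selection from shrinkage with a second tuning parameter. Hagiwara [3] used a single expansion factor, essentially the $\hat\alpha$ of [1], and derived an unbiased risk estimate for it. In inverse problems, Benning and Burger [4] studied signals on which a homogeneous penalty acts by pure rescaling. Equal-magnitude vectors are the simplest example for the $\ell_1$ penalty. The ratio $\|\beta\|_1^2/\|\beta\|^2$ in (2) is the numerical sparsity of Lopes [5].

Bellec [6] showed that the Lasso's error is governed by a large signal bias and a noise barrier, with a transition near $\lambda=\sqrt{2\log(p/s)/n}$. We use his noise barrier argument to bound the cost of false positives from below. We use Wainwright's primal-dual witness construction [7] to bound their number from above.

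### 2.2 Tuning Parameter Selection by Cross Validation

Prediction-optimal tuning can be inconsistent for selection [8, 9]. Chetverikov, Liao and Chernozhukov [10] bounded the error and model size of the CV Lasso up to logarithmic factors. Miolane and Montanari [11] analyzed CV when $p$ is proportional to $n$. Lei [12] pointed out that a penalty tuned on training folds is too large for the full sample, and this effect appears in our formula. Other rules have selection guarantees, including those of [13, 14].

The 1SE rule is due to Breiman et al. [15], and Chen and Yang [16] examined its standard error and empirical performance. We know of no earlier recovery theorem for AR2 or Mod APE. We treat APE alongside them as a benchmark.

First-order risk bounds do not suffice for the two scale-free criteria. Once $s\gg\sqrt n$, the tolerance of the 1SE rule is much smaller than the estimation error $s/n$. The selected model is then determined by lower-order terms of the risk.

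## 3. Methodology

### 3.1 Three Criteria

The entries of $X$ are independent $N(0,1)$ variables. The errors are independent of $X$ and i.i.d. from a fixed law with mean 0, variance 1 and fourth moment $\kappa\in(1,\infty)$. The procedures do not use the error variance. Write

$$B=\|\beta\|^2,\qquad \rho^2=\frac{B}{1+B},\qquad \beta_{\min}=\min_{j\in S}|\beta_j|,$$

so that $B$ is the signal-to-noise ratio.

Fix $K\ge2$ and split the data into $K$ equal folds. Each training set has $m=n(K-1)/K$ observations. Let $\hat b$ be the Lasso on a training set, with loss normalized by $2m$ and no intercept or standardization. Let $\hat\alpha=\hat b^TX^Ty/\|X\hat b\|^2$ be computed on that same set. The score on the held-out fold $(y_k,X_k)$ is

- **APE:** the mean square of $y_k-X_k\hat b$;
- **Mod APE:** the mean square of $y_k-\hat\alpha X_k\hat b$;
- **AR2:** $1-\mathrm{Corr}(y_k,X_k\hat b)^2$, with the Pearson correlation.

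If $\hat b=0$, we set $\hat\alpha\hat b=0$ and take the correlation to be zero.

Average the $K$ scores and minimize over a grid $\Lambda$. The standard error is the sample standard deviation of the scores at the minimizer, divided by $\sqrt K$. The 1SE rule selects the largest $\hat\lambda\in\Lambda$ whose average is within one standard error of the minimum. The Lasso is then fitted to all the data at $\hat\lambda$.

We assume the following for some constant $c_0\in(0,1)$.

**(A1)** $n^{c_0}\le p\le n^{1/c_0}$, $s\to\infty$, and $s\le\min(n,p)^{1-c_0}$.

**(A2)** $n\beta_{\min}^2/\log^2n\to\infty$.

**(A3)** $c_0\|\beta-\beta_{\min}z\|^2\le\nu B$.

**(A4)** $\Lambda\subset(0,\infty)$ is deterministic and has at most $n^{1/c_0}$ points. Its smallest point is at most $n^{-1/2}$, its largest is at least $2\sqrt B$, and ratios of consecutive points tend to 1 uniformly.

Condition (A3) says that the smallest nonzero magnitude is within a bounded number of standard deviations of the mean magnitude. It holds if $\nu$ is bounded away from zero, and also if $\nu=0$.

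### 3.2 What Does Correlation Remove?

In the population, squared correlation measures the scale-free loss

$$Q(b)=\min_{\alpha\in\mathbb R}\|\alpha b-\beta\|^2 .$$

Our results use three quantities for each criterion. The function $F$ is the increase in loss caused by shrinkage, $\tau$ is the scale of the standard error, and $U$ is the loss at which the first true predictor drops out.

| Criterion | $F(\lambda)$ | $\tau$ | $U$ |
|---|---|---|---|
| APE | $s\lambda^2$ | $\sqrt{(\kappa-1)/n}$ | $s\beta_{\min}^2$ |
| Mod APE | (4) | $\sqrt{(\kappa-1)/n}$ | $Q(\beta-\beta_{\min}z)$ |
| AR2 | (4) | $\rho\sqrt{(4+\rho^2(\kappa-3))/n}$ | $Q(\beta-\beta_{\min}z)$ |

For the two scale-free criteria,

$$F(\lambda)=\Big(s\nu+\frac{s^2}{m}\Big)\lambda^2+\frac{2s\|\beta\|_1}{mB}\,\lambda .\tag{4}$$

Informally, the Lasso bias is close to $-\lambda z$. Rescaling removes its component along $\beta$ and leaves $s\nu\lambda^2$. Sample correlations among the active predictors rotate the bias, which adds $s^2\lambda^2/m$. Undoing the shrinkage also magnifies the estimation noise, which gives the linear term. These three effects produce the exponents $1/2+\gamma_\nu$, $3/4$ and $(2+\gamma_B)/3$ in (3).

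Finally, define

$$\lambda_1=\sqrt{\frac{2\log p}{n}},\qquad \Delta=1+nF(\lambda_1),\qquad \lambda_0=\sqrt{\frac{2\log(p/\Delta)}{m}} .$$

The full-data Lasso loses its last false positive near $\lambda_1$. Near $\lambda_0$, the cost of false positives in a training fit balances the cost of shrinkage.

## 4. Support Recovery for the Lasso

Let $W>0$ satisfy $(K-1)W^2\sim\chi^2_{K-1}$.

**Theorem 1.** *Assume the model of Section 3.1 and (A1)–(A4).*

*(a) Fix one of the three criteria. Suppose that $F(\lambda_1)=O(\tau)$ or that $\log\Delta/\log p$ is bounded away from $1/K$. For Mod APE, suppose also that $B\sqrt n/\log n\to\infty$. Then*

$$P\big(\mathrm{sign}(\hat\beta_{\hat\lambda})=z\big)=P\big(F(\lambda_1)-F(\lambda_0)<\tau W<U\big)+o(1).\tag{5}$$

*(b) If $B\sqrt n\to0$, then APE and Mod APE give $\hat\beta_{\hat\lambda}=0$ with probability tending to one.*

The lower inequality in (5) excludes false positives, and the upper one keeps every true sign. The formula yields the following phase diagram.

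**Corollary 1.** *Assume (A1)–(A4) and $s\beta_{\min}^2\ge c_0B$. Let*

$$s=n^{\gamma_s+o(1)},\quad p=n^{\gamma_p+o(1)},\quad B=n^{\gamma_B+o(1)},\quad \nu=n^{-\gamma_\nu+o(1)},$$

*with $\gamma_\nu=\infty$ if $\nu=0$. Put*

$$\gamma^*=\max\Big\{\gamma_s-\gamma_\nu,\ 2\gamma_s-1,\ \frac{3\gamma_s-\gamma_B-1}{2}\Big\}.$$

*The probability of signed support recovery tends to one under the conditions below. It tends to zero if any of the criterion's inequalities is strictly reversed.*

| Criterion | Conditions |
|---|---|
| APE | $\gamma_s<\max\{1/2,\ \gamma_p/K\}$ and $\gamma_B>-1/2$ |
| Mod APE | $\gamma^*<\max\{1/2,\ \gamma_p/K\}$ and $\gamma_B>-1/2$ |
| AR2 | $\gamma^*<\max\{(1+\min(\gamma_B,0))/2,\ \gamma_p/K\}$ |

For $\gamma_B\ge0$ and $\gamma_p<K/2$, this gives (3).

For weak signals, AR2 and Mod APE behave differently because the standard error of a squared correlation shrinks with $\rho$. If $\gamma_s<\gamma_p/K$, AR2 succeeds at every signal strength allowed by (A2), while the other two criteria return the empty model once $B\ll n^{-1/2}$. AR2 is not uniformly better, however. If $\gamma_\nu=0$, $-1/2<\gamma_B<0$ and $\max\{(1+\gamma_B)/2,\gamma_p/K\}<\gamma_s<1/2$, then APE succeeds and AR2 fails.

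Theorem 1 also describes the critical windows.

**Corollary 2.** *Assume (A1)–(A4), Gaussian errors, fixed $B$, and $s\beta_{\min}^2\ge c_0B$. Let $p=n^{\gamma_p+o(1)}$ with $2/3<\gamma_p<K/2$. Put $\mu=(K-2\gamma_p)/(K-1)$ and let $x\in(0,\infty)$.*

*(a) If $\nu\to\nu_0>0$ and $s\log n/\sqrt n\to x$, the recovery probabilities of APE, Mod APE and AR2 tend respectively to*

$$P\Big(W>\frac{x\mu}{\sqrt2}\Big),\qquad P\Big(W>\frac{x\mu\nu_0}{\sqrt2}\Big),\qquad P\Big(W>\frac{x\mu\nu_0}{2\rho}\Big).$$

*(b) If $\nu=0$ and $s^{3/2}\sqrt{\log n}/n\to x$, the recovery probability of AR2 tends to*

$$P\Big(W>\frac{xK\sqrt{1+B}}{(K-1)B}\big(\sqrt{2\gamma_p}-\sqrt{2\gamma_p-\mu}\big)\Big).$$

The main simulation in [1] uses Gamma magnitudes with shape 10, for which $\nu_0=1/11$. At that heterogeneity, part (a) multiplies the critical sparsity by 11 for Mod APE and by $11\sqrt2\rho$ for AR2. The factor $\sqrt2\rho$ is 1.05 at $B=1.25$ and 1.29 at $B=5$. This agrees qualitatively with their tables, where the two methods are close at the first ratio and AR2 is usually ahead at the second.

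These thresholds come from the size of the 1SE tolerance. A tolerance proportional to $R^2$ removes them.

**Theorem 2.** *Assume (A1)–(A4), $n\beta_{\min}^2\ge\log^4n$, and $s\beta_{\min}^2\log^2n/B\to\infty$. Let $\tilde\lambda$ be the largest point of $\Lambda$ whose average squared validation correlation is at least $1-(\log n)^{-2}$ times the maximum over $\Lambda$. Then $P(\mathrm{sign}(\hat\beta_{\tilde\lambda})=z)\to1$.*

## 5. The Rate of the $\alpha$-Modified Lasso

We now compare the two full-data estimators when each is tuned optimally.

**Theorem 3.** *Under the model of Section 3.1 and (A1)–(A4),*

$$\min_{\lambda\in\Lambda}\|\hat\alpha_\lambda\hat\beta_\lambda-\beta\|^2=(1+o_P(1))\,\frac sn\Big(1+2\nu\log\frac ps\Big),$$

$$\min_{\lambda\in\Lambda}\|\hat\beta_\lambda-\beta\|^2=(1+o_P(1))\,\frac{2s}n\log\frac ps .$$

*The first formula also holds when $\hat\alpha_\lambda$ is replaced by the best scalar chosen with knowledge of $\beta$.*

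The second formula is the familiar large-signal error of the Lasso; compare [6]. The ratio of the two errors is $\nu+o_P(1)$. In this setting, the conjecture of [1] therefore holds if and only if $\nu\to0$. The modified estimator matches the error $s/n$ of least squares on the true support if and only if $\nu\log p\to0$. Estimating $\alpha$ out of sample, another possibility raised in [1], cannot improve the leading term.

## 6. Discussion

Correlation changes the 1SE rule in two separate ways. It ignores the part of the bias that is parallel to the signal, which helps most when the magnitudes are similar. It also makes the tolerance shrink with the signal, which prevents the empty model from being chosen for weak signals. The $\alpha$-modification has only the first effect.

The results are asymptotic. Our approximations of $\lambda_0$ and $\lambda_1$ neglect $\log\log p$ terms, so convergence in (5) may be slow. We do not treat bounded $s$, the borderline cases excluded from Theorem 1, or correlated predictors. For correlated predictors, we expect equal marginal correlations with the response to play the role of equal magnitudes. That extension and the Group Lasso remain open.

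## Supplementary Materials

## A. Proofs of the Theoretical Results

Write $\ell=\log n$ and $F_1=F(\lambda_1)$. The abbreviation "whp" means with probability tending to one. Throughout, $\eta>0$ is an arbitrarily small fixed number, and the constants $c,C>0$ do not depend on $n$ or $\eta$. Remainders are uniform over the stated ranges of $\lambda$.

Since $B\ge\beta_{\min}\|\beta\|_1\ge s\beta_{\min}^2$, conditions (A1) and (A2) give

$$c(s/n)^2\ell\le F_1\le Cs\ell/n=o(s\beta_{\min}^2/\ell),\qquad \lambda_0\asymp\lambda_1\asymp\sqrt{\ell/n}=o(\beta_{\min}).\tag{6}$$

By passing to subsequences, we may assume that $\rho$, $s\beta_{\min}^2/B$, $F_1/\tau$, $U/\tau$ and $\lambda_0/\lambda_1$ converge in $[0,\infty]$. **Case I** means that the criterion is APE or that $s\beta_{\min}^2/B\to0$. **Case II** is the remaining case.

Sections A.1 and A.2 concern a single sample of size $m\in[n/2,n]$, with $F$ and $\lambda_0$ computed for that $m$. Almost surely, its Lasso solution $\hat b$ is unique and has at most $m$ nonzero entries for every $\lambda>0$ [17]. Fix a sequence $r$ with $nr/\sqrt s\to\infty$, and put

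$$\delta=F_1+r .$$

### A.1 The Lasso on the True Support

Let $u_\lambda$ be the Lasso using only the columns $X_S$. Define

$$G=X_S^TX_S/m,\qquad \xi=G^{-1}X_S^T\epsilon/m,\qquad g=G^{-1}z,\qquad \|v\|_G^2=v^TGv .$$

Vectors indexed by $S$ are padded with zeros when needed. The KKT conditions give

$$u_\lambda=\beta+\xi-\lambda G^{-1}z_\lambda,\qquad z_\lambda\in\partial\|u_\lambda\|_1 .\tag{7}$$

Let $P_\perp$ be the projection orthogonal to $\beta$. For $b\ne0$ we have $Q(b)=B\|P_\perp b\|^2/\|b\|^2$. Also $\|P_\perp z\|^2=s\nu$.

**Lemma 1.** *Both $\|u_\lambda-u_0\|_G$ and $\min_\alpha\|\alpha u_\lambda-u_0\|_G$ are nondecreasing in $\lambda$. Moreover, $\|u_\lambda-u_{\lambda'}\|\le\|G^{-1}\|\sqrt s\,|\lambda-\lambda'|$.*

**Proof.** Consider minimizers of $f+\lambda\|\cdot\|_1$ over any fixed set. Adding the optimality inequalities at two values of $\lambda$ shows that their $\ell_1$ norm is nonincreasing, and hence that $f$ is nondecreasing. Taking $f(u)=\|u-u_0\|_G^2/2$ gives the first claim.

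Next write $u=tw$ with $\|w\|_G=1$ and minimize over $t\ge0$. If $u_\lambda\ne0$, its direction $w$ maximizes $w^TGu_0-\lambda\|w\|_1$, and the maximum is positive. By the same comparison, the positive number $w^TGu_0$ is nonincreasing. The squared distance in the second claim is $\|u_0\|_G^2-(w^TGu_0)^2$. Once $u_\lambda=0$ it remains zero, and that distance is maximal.

Finally, (7) and monotonicity of subgradients give $\|u_\lambda-u_{\lambda'}\|_G^2\le|\lambda-\lambda'|\sqrt s\,\|u_\lambda-u_{\lambda'}\|$. ∎

**Lemma 2.** *Let $\theta_k^2=C(s+k\ell)/m$ with $C$ large enough.*

*(a) Whp, for every $T\subset S^c$ of size $k\le m$,*

$$\Big\|\frac{X_{S\cup T}^TX_{S\cup T}}m-I\Big\|\le\theta_k+\theta_k^2,\qquad \frac{\|X_S^TX_T\|}m\le\frac{\theta_k}2,\qquad \frac{\|X_{S\cup T}^T\epsilon\|}m\le\theta_k .$$

*(b) $\|\xi\|^2=\frac{s}{m-s}(1+O_P(s^{-1/2}))$. If $w$ is a function of $X_S$, then $w^T\xi=O_P(\|w\|/\sqrt n)$.*

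*(c) $\|P_\perp g\|^2=(1+o_P(1))(s\nu+s^2/m)$.*

*(d) Whp, $\|\xi\|_\infty\le C\sqrt{\ell/n}$ and $\|g-z\|_\infty\le C\sqrt{s\ell/n}$.*

**Proof.** (a) The singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [18]. Take $t^2=2s+4k\log p$ and a union bound over $T$. For the second inequality, condition on $X_S$, so that $X_S^TX_T$ is $\sqrt mG^{1/2}$ times a standard Gaussian matrix. For the third, condition on $\epsilon$.

(b) For Gaussian errors, $\|\xi\|^2$ is a ratio of independent $\chi^2_s$ and $\chi^2_{m-s+1}$ variables. By rotation invariance of $X_S$, the law of $\xi/\|\epsilon\|$ given $\epsilon\ne0$ does not depend on $\epsilon$. Also $\|\epsilon\|^2=m(1+O_P(m^{-1/2}))$. This proves the first claim. The second holds because, given $X_S$, the vector $\xi$ has mean zero and covariance $G^{-1}/m$.

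(c) Write $g=g_0z+g'$ with $g'\perp z$. By (a), $g_0=1+O(\sqrt{s/n})$ whp. Let $v$ be the projection of $Gz$ orthogonal to $z$. Projecting the equation $Gg=z$ in the same way gives $\|g'\|=(1+o_P(1))\|v\|$. Given $X_Sz$, the vector $v$ is isotropic Gaussian in dimension $s-1$, with variance $\|X_Sz\|^2/m^2$. Thus $\|g'\|^2=(1+o_P(1))s^2/m$.

By rotation invariance, the direction of $g'$ is uniform in $z^\perp$. Hence $w^Tg'=O_P(\|w\|\|g'\|/\sqrt s)$ for $w=\beta$ and $w=P_\perp z$. Expanding $\|P_\perp g\|^2$ gives (c).

(d) The directions of $\xi$ and $g'$ are uniform in subspaces of dimension at least $s-1$. Whp each direction has all coordinates bounded by $C\sqrt{\ell/s}$. Combine this with the norm bounds above. ∎

Put $\omega=C\sqrt{\ell(1+s\beta_{\min}^2)/n}$ with $C$ large, and $\lambda_+=\beta_{\min}-\omega$. Then $\omega=o(\beta_{\min})$. By Lemma 2(d) and the KKT conditions, whp

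$$u_\lambda=\beta+\xi-\lambda g\quad\text{and}\quad \mathrm{sign}(u_\lambda)=z\qquad\text{for all }\lambda\le\lambda_+ .\tag{8}$$

Define $L^\circ(\lambda)=\|u_\lambda-\beta\|^2$ for APE and $L^\circ(\lambda)=Q(u_\lambda)$ for the other two criteria.

**Lemma 3.** *There is a deterministic $q\sim s/m$ with the following properties.*

*(a) $L^\circ(\lambda)=q+F(\lambda)+o_P(\delta)$ for $\lambda\le2\lambda_1$.*

*(b) In Case I, $U\asymp s\beta_{\min}^2$ and $\inf_{\lambda\ge\lambda_+}L^\circ\ge(1-o_P(1))U$. Also, whp, $L^\circ\le(1+C\eta)U$ on $[\lambda_+,(1+2\eta)\beta_{\min}]$.*

*(c) In Case II, $U\asymp B$ and, whp, $\inf_{\lambda\ge\lambda_+}L^\circ\ge cB/\ell$.*

*(d) $L^\circ(\lambda)\ge q+F(2\lambda_1)-o_P(\delta)$ for $\lambda\ge2\lambda_1$.*

**Proof.** Let $\Pi=I$ for APE and $\Pi=P_\perp$ otherwise. Let $D$ be the coefficient of $\lambda^2$ in $F$. Lemma 2 gives $\|\Pi g\|^2=(1+o_P(1))D$ and $\chi:=\xi^T\Pi g/\|\Pi g\|=O_P(n^{-1/2})$. Set

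$$A(\lambda)=\|\Pi(\xi-\lambda g)\|^2=A(0)+\lambda^2\|\Pi g\|^2-2\lambda\chi\|\Pi g\| .\tag{9}$$

On $[0,\lambda_+]$, the loss $L^\circ$ equals $A$ for APE and $BA/\|u_\lambda\|^2$ otherwise.

(a) Let $\bar q=s/(m-s)$. Take $q=\bar q$ for APE and $q=B\bar q/(B+\bar q)$ otherwise. Lemma 2(b) and $nB\gg s$ give $L^\circ(0)=q+O_P(\sqrt s/n)=q+o_P(\delta)$. For $\lambda\le2\lambda_1$, the last term of (9) is $O_P(\sqrt{F_1/n})=o_P(\delta)$. This settles APE.

For the other criteria,

$$Q(u_\lambda)-Q(u_0)=\frac{B\{A(\lambda)-A(0)\}}{\|u_\lambda\|^2}+Q(u_0)\frac{\lambda g^T(u_0+u_\lambda)}{\|u_\lambda\|^2}.$$

By (6) and Lemma 2(d), $u_{\lambda,j}=(1+o_P(1))\beta_j$ and $g_j=(1+o_P(1))z_j$ uniformly in $j$. Thus $\|u_\lambda\|^2=(1+o_P(1))B$ and $g^T(u_0+u_\lambda)=(2+o_P(1))\|\beta\|_1$. Substitution gives (4).

For (b) and (c), note that $\sqrt{L^\circ}$ is the distance from $\beta$ to a point or a line. Lemma 1 and $\|G-I\|=o_P(1)$ imply

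$$\sqrt{L^\circ(\lambda)}\ge(1-o_P(1))\sqrt{L^\circ(\lambda_+)}-2\|\xi\|\qquad(\lambda\ge\lambda_+).\tag{10}$$

Since $s\to\infty$, (9) also gives $A(\lambda_+)=(1+o_P(1))(s/m+D\beta_{\min}^2)$.

(b) For APE, $A(\lambda_+)=(1+o_P(1))U$. For the other criteria, $\|\beta-\beta_{\min}z\|^2\sim B$. So (A3) bounds $\nu$ away from zero, and $U\sim\nu s\beta_{\min}^2$. Again $A(\lambda_+)=(1+o_P(1))U$. By (7), $\|u_\lambda\|^2=(1+o_P(1))B$ for these criteria when $\lambda\le2\beta_{\min}$. The lower bound now follows from (10), and the upper bound from the Lipschitz estimate in Lemma 1.

(c) Here $s\beta_{\min}^2\asymp B$. If $\nu=0$, then $U=B$. Otherwise

$$U=\frac{\nu s\beta_{\min}^2B}{\|\beta-\beta_{\min}z\|^2}\ge c_0s\beta_{\min}^2 .$$

Since $U\le B$, we get $U\asymp B$. Whp, using (A3),

$$A(\lambda_+)\ge c\Big\{\nu B+\frac{s(1+B)}n\Big\},\qquad \|u_{\lambda_+}\|^2\le C(\nu B+s\omega^2)\le C\ell\Big\{\nu B+\frac{s(1+B)}n\Big\}.$$

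Hence $L^\circ(\lambda_+)\ge cB/\ell$. Apply (10), noting that $\|\xi\|^2=o_P(B/\ell)$.

(d) Completing the square in (9) shows that $A(\lambda)\ge A(2\lambda_1)-\chi^2$ for $\lambda\ge2\lambda_1$. By (8), $\|u_\lambda\|$ decreases on $[0,\lambda_+]$, because $g$ and $u_\lambda$ both have sign $z$. With (a), this proves (d) up to $\lambda_+$. Beyond $\lambda_+$, the lower bounds in (b) and (c) are of larger order than $s\ell/n$, while $q+F(2\lambda_1)=O(s\ell/n)$. ∎

### A.2 The Effect of False Positives

Let $h=\hat b-u_\lambda$, and let $\hat k$ be the number of nonzero entries of $\hat b$ outside $S$. Let $e$ be the least-squares residual of $y$ on $X_S$. For $j\notin S$ put $a_j=X_j^Te/m$, and define

$$N(t)=\#\{j\notin S:|a_j|>t\},\qquad N^\pm=N(\lambda\pm\eta\lambda_1),\qquad k_*=\lfloor m/\ell^2\rfloor .$$

Given $(X_S,\epsilon)$, the $a_j$ are i.i.d. centered Gaussian with variance $\|e\|^2/m^2=(1+o_P(1))/m$. Thus $\max_j|a_j|=(1+o_P(1))\sqrt{2\log p/m}$. Binomial concentration at finitely many levels, together with monotonicity of $N$, gives

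$$\log(1+N(t))=(\log p-mt^2/2)_++o_P(\ell)\qquad\text{uniformly in }t\ge0 .$$

Consequently the following hold whp, the last by Markov's inequality:

$$\begin{aligned}
1+N^-&\le n^{C\eta}(1+N^+)&&\text{for }\lambda\le2\lambda_1,\\
N^+&\ge\Delta n^{c\eta}&&\text{for }\lambda\le\lambda_0-2\eta\lambda_1,\\
N^-&\le\Delta n^{-c\eta}&&\text{for }\lambda\ge\lambda_0+2\eta\lambda_1 .
\end{aligned}\tag{11}$$

**Lemma 4.** *Whp the following hold for all $\lambda\in\Lambda$.*

*(a) If $\lambda\ge(1+\eta)\sqrt{2\log p/m}$, then $h=0$. If $\lambda\le(1-\eta)\sqrt{2\log p/m}$, then $\hat k\ge1$.*

*(b) If $\lambda\le2\lambda_1$, then $\|h_S\|\le\theta_{\hat k}\|h_{S^c}\|$ and $\|h_{S^c}\|^2\ge c\eta^2\min(N^+,k_*)/n$.*

*(c) If $\lambda\le2\lambda_1$ and $N^-\le k_*$, then $\hat k\le N^-$ and $\|h\|^2\le CN^-\ell/n$.*

**Proof.** For $j\notin S$, let $\psi_j=X_j^T(y-Xu_\lambda)/m$. By (7),

$$\psi_j=a_j+\lambda X_j^TX_SG^{-1}z_\lambda/m .$$

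Given $(X_S,\epsilon)$, the factor multiplying $\lambda$ is centered Gaussian, with variance at most $Cs/n$ whp. A union bound over $j$ and $\Lambda$ gives $\psi_j=a_j+o(\lambda)$ uniformly.

(a) The vector $u_\lambda$ solves the full problem exactly when $\max_j|\psi_j|\le\lambda$. Any solution supported in $S$ must equal $u_\lambda$. Both claims follow from the size of $\max_j|a_j|$.

(b) Subtract the KKT conditions on $S$ and use monotonicity of subgradients. This gives $\|h_S\|_G^2\le|h_S^TX_S^TX_{S^c}h_{S^c}|/m$, and Lemma 2(a) yields the first inequality. Since $\hat k\le m$, it also yields $\|Xh\|/\sqrt m\le C\sqrt\ell\,\|h_{S^c}\|$.

Choose a set $T$ of $\min(N^+,k_*)$ indices with $|a_j|>\lambda+\eta\lambda_1$. The KKT conditions require $|\psi_j-X_j^TXh/m|\le\lambda$. Therefore

$$\tfrac12\eta\lambda_1\sqrt{|T|}\le\|X_T^TXh\|/m\le C\sqrt\ell\,\|h_{S^c}\|,$$

which is the second inequality.

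(c) Now let $T=\{j\notin S:|a_j|>\lambda-\eta\lambda_1\}$, and let $u_\lambda+\tilde h$ be the Lasso on the columns $S\cup T$. Its KKT conditions and those of $u_\lambda$ give

$$\|X\tilde h\|^2/m\le\sum_{j\in T}(\psi_j\tilde h_j-\lambda|\tilde h_j|)\le C\lambda_1\sqrt{|T|}\,\|\tilde h\| .$$

Since $\theta_{k_*}\to0$, we obtain $\|\tilde h\|\le C\lambda_1\sqrt{|T|}$.

Condition on $X_S$, $\epsilon$, all the $a_j$, and $X_T$. These determine $\tilde h$. For $j\notin S\cup T$, the component of $X_j$ orthogonal to $e$ is still standard Gaussian. Its component along $e$ has length at most $C\sqrt\ell$. A union bound over $j$ and $\Lambda$ gives

$$|X_j^TX\tilde h|/m\le C\sqrt\ell\,\|X\tilde h\|/m\le C\lambda_1\sqrt{k_*\ell/m}=o(\lambda_1).$$

These indices have $|\psi_j|\le\lambda-\eta\lambda_1/2$, so their KKT conditions hold. Hence $h=\tilde h$. ∎

Define the loss of the unrestricted fit by $L(\lambda)=\|\alpha\hat b-\beta\|^2$. Here $\alpha=1$ for APE and $\alpha=\hat\alpha$ for Mod APE. For AR2, $\alpha$ is the minimizing scalar, so that $L=Q(\hat b)$.

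**Lemma 5.** *For each criterion, uniformly over $\lambda\in\Lambda$:*

*(a) $L\ge q+F(\min(\lambda,2\lambda_1))-o_P(\delta)$.*

*(b) $L\ge q+F(\lambda_0)+F_1-o_P(\delta)$ if $\lambda\le\lambda_0-2\eta\lambda_1$.*

*(c) $L\le q+F(\lambda)+o_P(\delta)$ if $\lambda_0+2\eta\lambda_1\le\lambda\le2\lambda_1$.*

*(d) The bounds in Lemma 3(b) and (c) hold with $L$ in place of $L^\circ$.*

**Proof.** *Lower bounds.* If $\lambda\ge2\lambda_1$, then $h=0$ and $L\ge L^\circ$, so Lemma 3 applies. Suppose $\lambda\le2\lambda_1$. Put $\theta=\theta_{\hat k}\le C\sqrt\ell$ and $x=|\alpha|\|h_{S^c}\|$. Splitting the coordinates into $S$ and $S^c$ and using Lemma 4(b),

$$L\ge(\|\alpha u_\lambda-\beta\|-\theta x)_+^2+x^2 .\tag{12}$$

If $|\alpha|\le1/2$, then $\|\alpha u_\lambda-\beta\|\ge\sqrt B/3$. Minimizing (12) over $x$ gives $L\ge B/\{9(1+\theta^2)\}\ge cB/\ell$. By (6), this exceeds both claimed bounds.

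If $|\alpha|>1/2$, use $\|\alpha u_\lambda-\beta\|^2\ge L^\circ$ in (12) to get

$$L\ge L^\circ-2\theta^2L^\circ+\|h_{S^c}\|^2/8 .\tag{13}$$

Lemma 4(c) and $\hat k\le m$ give $\hat k\le2\ell^2\min(N^-,k_*)$. By (11) and Lemma 4(b), it follows that $\hat k\le n^{C\eta}(1+n\|h_{S^c}\|^2)$. Also $L^\circ\le\|u_\lambda-\beta\|^2\le Cs\ell/n$. Thus

$$\theta^2L^\circ\le C\frac snL^\circ+C\ell^2n^{C\eta-c_0}\Big(\frac1n+\|h_{S^c}\|^2\Big).$$

The first term is $o_P(\delta)$ by Lemma 3(a), since (6) gives $(s/n)^2=O(F_1/\ell)$. For small $\eta$, the factor before the parentheses tends to zero. Hence (13) becomes

$$L\ge q+F(\lambda)+\|h_{S^c}\|^2/9-o_P(\delta).$$

This proves (a). In the range of (b), both $N^+$ and $k_*$ are of larger order than $\Delta$. So $\|h_{S^c}\|^2\gg F_1$, which proves (b).

*Upper bounds.* In the range of (c), (11) and Lemma 4(c) give $\hat k\ell\le s$ and $\|h\|^2=o(\Delta/n)=o(\delta)$. In particular, $\theta^2\le Cs/n$. Let $\alpha^\circ$ be 1 for APE and the best scalar for $u_\lambda$ otherwise. Then $|\alpha^\circ|\le2$ and

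$$\|\alpha^\circ\hat b-\beta\|^2\le(\sqrt{L^\circ}+2\theta\|h\|)^2+4\|h\|^2\le(1+\theta^2)L^\circ+C\|h\|^2=L^\circ+o_P(\delta).$$

This proves (c) for APE and AR2. For these two criteria, the upper bound in (d) follows from $h=0$.

For Mod APE, let $\alpha^*$ be the best scalar for $\hat b$, and put $w=\beta-\alpha^*\hat b$. Then $w\perp\hat b$ and $L=Q(\hat b)+(\hat\alpha-\alpha^*)^2\|\hat b\|^2$. Moreover,

$$(\hat\alpha-\alpha^*)\frac{\|X\hat b\|^2}m=\frac{\beta^TX^T\epsilon}m+\frac{(\hat b-\beta)^TX^T\epsilon}m+\hat b^T\Big(\frac{X^TX}m-I\Big)w .$$

In both ranges where an upper bound is claimed, $\|\hat b-\beta\|^2\le Cs\lambda^2=o(B)$. Lemma 2(a) therefore gives

$$L-Q(\hat b)\le O_P(1/n)+C\frac sn\Big(\frac{s\lambda^2}B+Q(\hat b)\Big).$$

In (c) this is $o_P(\delta)$, because the linear term of (4) gives $s^2\lambda^2/(nB)\le(\lambda/\beta_{\min})F(\lambda)$. In (d) it is $o_P(U)$, because $s/(nB)\to0$. ∎

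### A.3 The Validation Scores

Let $\mathrm{CV}_k(\lambda)$ be the score on fold $k$, and let $L_k$ be the loss of the corresponding training fit. For AR2, multiply all scores by $1+B$, which does not change $\hat\lambda$. For every criterion,

$$n^2\tau^2\ge cn\min(1,B)\gg s\ell^2 .\tag{14}$$

**Lemma 6.** *There are independent variables $Z_1,\dots,Z_K$, not depending on $\lambda$, such that $(Z_k-1)/(\sqrt K\tau)\Rightarrow N(0,1)$ and, uniformly over $\Lambda$,*

$$\mathrm{CV}_k=Z_k+L_k+o_P(1)\,(|L_k-q|+\tau).$$

**Proof.** Condition on the training set. In this proof, $X$, $y$ and $\epsilon$ refer to the validation fold.

For APE and Mod APE, the score is the mean square of $\epsilon+Xw$, where $\|w\|^2=L_k$. Let $Z_k$ be the mean square of $\epsilon$. Gaussian and chi-square tail bounds, with a union bound over $\Lambda$, give whp

$$|\mathrm{CV}_k-Z_k-L_k|\le C\big\{\sqrt{\ell/n}\,(\sqrt{L_k}+L_k)+\ell/n\big\}.\tag{15}$$

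The limit of $Z_k$ is the central limit theorem.

For AR2, let $V(\cdot)$ denote empirical variance. Take $w=\beta-\alpha^*\hat b\perp\hat b$ and $v=\epsilon+Xw$. Regressing $y$ or $v$ on $X\hat b$ and an intercept leaves the same residual, so

$$\mathrm{CV}_k=\frac{V(v)\{1-\mathrm{Corr}(v,X\hat b)^2\}}{V(y)/(1+B)} .$$

The Gaussian vector $X\hat b$ is independent of $v$. Hence the squared correlation is at most $C\ell/n$ over the whole grid, whp. The denominator is $1+O_P(n^{-1/2})$. Thus (15) holds with $Z_k=(1+B)V(\epsilon)/V(y)$.

Write $y_i/\sqrt{1+B}=\rho\zeta_i+\sqrt{1-\rho^2}\,\epsilon_i$, where $\zeta_i$ is standard Gaussian and independent of $\epsilon_i$. Up to a centering term of order $O_P(1/n)$, the difference $V(\epsilon)-V(y)/(1+B)$ is the sample mean of

$$\rho\big\{\rho(\epsilon_i^2-\zeta_i^2)-2\sqrt{1-\rho^2}\,\zeta_i\epsilon_i\big\}.$$

The expression in braces has mean zero and variance $4+\rho^2(\kappa-3)$. The bivariate central limit theorem for $(\epsilon_i^2-\zeta_i^2,\zeta_i\epsilon_i)$ gives the stated limit.

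Each $Z_k$ depends only on fold $k$, so they are independent. Finally, insert $L_k\le q+|L_k-q|$ into (15). By (14), both $\sqrt{q\ell/n}$ and $\ell/n$ are $o(\tau)$, which gives the stated remainder. ∎

### A.4 Proofs of the Main Results

**Proof of Theorem 1.** Take $r=\tau$, which is allowed by (14), so that $\delta=F_1+\tau$. Put $E_k=\mathrm{CV}_k-Z_k-q$, and let $\bar E$ be its average over folds. By Lemma 6, the bounds on $L_k-q$ in Lemma 5 transfer to $E_k$, up to factors $1+o_P(1)$ and additive terms $o_P(\tau)$.

*The acceptance level.* On $[0,2\lambda_1]$, the function $F$ has Lipschitz constant at most $4F_1/\lambda_1$. Lemma 5(a) and (b) therefore give, for each fold,

$$\min_\Lambda E_k\ge F(\lambda_0)-C\eta F_1-o_P(\delta).$$

At a grid point near $\lambda_0+3\eta\lambda_1$, Lemma 5(c) gives $\bar E\le F(\lambda_0)+C\eta F_1+o_P(\delta)$. Since $K$ is fixed and $\eta$ is arbitrary, every fold satisfies $E_k=F(\lambda_0)+o_P(\delta)$ at the CV minimizer.

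The standard error is thus $\tau W_n+o_P(\delta)$, where $W_n$ is the sample standard deviation of the $Z_k/(\sqrt K\tau)$. By Lemma 6, $W_n\Rightarrow W$. So $\hat\lambda$ is the largest grid point satisfying

$$\bar E(\lambda)\le F(\lambda_0)+\tau W_n+o_P(\delta).\tag{16}$$

Call such points accepted.

*The full-data path.* Apply (8) and Lemma 4(a) with $m=n$. Whp, simultaneously over $\Lambda$:

- there is a false positive if $\lambda\le(1-\eta)\lambda_1$;
- the sign vector is $z$ if $(1+\eta)\lambda_1\le\lambda\le\lambda_+$;
- the sign vector is not $z$ if $\lambda\ge(1+\eta)\beta_{\min}$.

For the last statement, sign recovery would force $\hat\beta_\lambda=\beta+\xi-\lambda g$. By Lemma 2(d), this vector has the wrong sign at the smallest coefficient.

*Part (a) when $F_1=O(\tau)$.* Here $\delta\asymp\tau$. Put $x_1=\{F_1-F(\lambda_0)\}/\tau$ and $x_2=U/\tau$. The following implications hold whp.

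If $W_n>\max(x_1,0)+C\eta$, Lemma 5(c) shows that a grid point near $\max(\lambda_0,\lambda_1)+3\eta\lambda_1$ is accepted. Hence $\hat\lambda\ge(1+\eta)\lambda_1$. If $W_n<x_1-C\eta$, Lemma 5(a) shows that no $\lambda\ge(1-\eta)\lambda_1$ is accepted.

In Case I, (6) gives $q+F(\lambda_0)=o(U)$. If $W_n<(1-\eta)x_2-\eta$, Lemma 5(d) shows that no $\lambda\ge\lambda_+$ is accepted. If $W_n>(1+C\eta)x_2+\eta$, it shows that a grid point in $[(1+\eta)\beta_{\min},(1+2\eta)\beta_{\min}]$ is accepted.

In Case II, $B/\ell\gg\tau$. This is assumed for Mod APE. For AR2 it follows from $\tau\le C\sqrt{B/n}$ and $nB\gg\ell^2$. Thus $x_2\to\infty$, and whp no $\lambda\ge\lambda_+$ is accepted.

The law of $W$ is continuous and concentrated on $(0,\infty)$. Letting $n\to\infty$ and then $\eta\to0$ proves (5).

*Part (a) when $F_1/\tau\to\infty$.* The right side of (16) is $F(\lambda_0)+o_P(F_1)$. Lemma 5(a) and (b) then give $\hat\lambda/\lambda_0\to1$ in probability. By assumption,

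$$\frac{\lambda_0^2}{\lambda_1^2}=\frac K{K-1}\Big(1-\frac{\log\Delta}{\log p}\Big)$$

has a limit different from 1. If the limit exceeds 1, recovery holds whp and $x_1\to-\infty$. Otherwise recovery fails whp and $x_1\to\infty$. In both cases $x_2\to\infty$ by (6), so (5) holds.

*Part (b).* Now $q+F_1=o(B)$ and $B=o(\tau)$. At the largest grid point, $\lambda\ge2\sqrt B\ge\|Gu_0\|_\infty$ whp, so $u_\lambda=0$. By Lemma 4(a), all training fits and the full-data fit vanish there. Thus $L_k=B$ and $\bar E=o_P(\tau)$ at that point. Since $W>0$, (16) shows that it is accepted whp. ∎

**Proof of Corollary 1.** Here $\|\beta\|_1\asymp\sqrt{sB}$ and $U\asymp B$. Thus $nF_1=n^{\gamma+o(1)}$, with $\gamma=\gamma_s$ for APE and $\gamma=\gamma^*$ otherwise. Also $n\tau=n^{t+o(1)}$, with $t=(1+\min(\gamma_B,0))/2$ for AR2 and $t=1/2$ otherwise.

If $\gamma_B<-1/2$, Theorem 1(b) covers APE and Mod APE. If $\gamma_B>-1/2$, or if the criterion is AR2, then $U/\tau\to\infty$. In that case $\gamma<t$ gives $x_1\to0$, and $\gamma<\gamma_p/K$ gives $x_1<0$. Either condition makes (5) tend to one.

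Finally, if $\gamma>\max(t,\gamma_p/K)$, then $F_1/\tau\to\infty$ and $\lim\lambda_0/\lambda_1<1$. The proof above gives $\hat\lambda/\lambda_0\to1$ without using the extra condition on $B$. Hence there is a false positive whp. ∎

**Proof of Corollary 2.** In both parts, $F_1\asymp\tau\asymp n^{-1/2}$ and $U/\tau\to\infty$. Hence $\Delta\asymp\sqrt n$, $\lambda_1^2\sim2\gamma_p\ell/n$ and $\lambda_0^2\sim(2\gamma_p-\mu)\ell/n$. In (a), the leading term of $F$ is $s\lambda^2$ for APE and $s\nu_0\lambda^2$ otherwise. In (b), it is $2s^{3/2}\lambda/(m\sqrt B)$. Substitute these into (5) with $\kappa=3$. ∎

**Proof of Theorem 2.** Use the AR2 notation from the proof of Theorem 1, and let $\bar Z$ be the average of the $Z_k$. The average squared correlation, multiplied by $1+B$, equals

$$B+(1-\bar Z)-q-\bar E(\lambda).$$

Since $nB\ge s\ell^4$, we have $\tau+q+F_1=o(B/\ell^2)$. The rule therefore accepts exactly those $\lambda$ with $\bar E(\lambda)\le(1+o_P(1))B/\ell^2$.

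By Lemma 5(c), a grid point just below $2\lambda_1$ is accepted whp. By Lemma 5(d), whp every $\lambda\ge\lambda_+$ has $\bar E\ge c\min(s\beta_{\min}^2,B/\ell)\gg B/\ell^2$. Thus $(1+\eta)\lambda_1\le\tilde\lambda\le\lambda_+$ whp, and the full-data fit has sign $z$. ∎

**Proof of Theorem 3.** Apply Lemma 5 with $m=n$ and $r=s/n$, and let $\eta\to0$. For each of the three losses,

$$\min_\Lambda L=s/n+F(\lambda_0)+o_P(F_1+s/n).$$

For the unmodified Lasso, $\Delta\asymp s\ell$, so $F(\lambda_0)\sim2s\log(p/s)/n$.

For the other two losses, $F(\lambda_0)=2s\nu\log(p/\Delta)/n+o(s/n)$ and $F_1\le Cs(1+\nu\ell)/n$. If $\nu\ge\ell^{-2}$, then $\log\Delta=\log s+O(\log\ell)$. If $\nu<\ell^{-2}$, then $\nu\log(p/\Delta)$ and $\nu\log(p/s)$ both tend to zero. Since $\log(p/s)\asymp\ell$, the first formula follows in either case. ∎

## References

[1] J. C. Holter, J. W. Stallrich. Tuning parameter selection for penalized estimation via $R^2$. arXiv:2205.05654.

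[2] N. Meinshausen. Relaxed Lasso. *Comput. Statist. Data Anal.* 52 (2007).

[3] K. Hagiwara. On an improvement of LASSO by scaling. arXiv:1808.07260.

[4] M. Benning, M. Burger. Ground states and singular vectors of convex variational regularization methods. *Methods Appl. Anal.* 20 (2013).

[5] M. E. Lopes. Estimating unknown sparsity in compressed sensing. *ICML* (2013).

[6] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[7] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55 (2009).

[8] C. Leng, Y. Lin, G. Wahba. A note on the lasso and related procedures in model selection. *Statist. Sinica* 16 (2006).

[9] N. Meinshausen, P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34 (2006).

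[10] D. Chetverikov, Z. Liao, V. Chernozhukov. On cross-validated Lasso in high dimensions. *Ann. Statist.* 49 (2021).

[11] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49 (2021).

[12] J. Lei. Cross-validation with confidence. *J. Amer. Statist. Assoc.* 115 (2020).

[13] M. Chichignoud, J. Lederer, M. J. Wainwright. A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *J. Mach. Learn. Res.* 17 (2016).

[14] Y. Feng, Y. Yu. The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* 29 (2019).

[15] L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees.* Wadsworth (1984).

[16] Y. Chen, Y. Yang. The one standard error rule for model selection: does it work? *Stats* 4 (2021).

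[17] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.* 7 (2013).

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).
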